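# Convergent Q-Learning with Nonlinear Function Approximation from One Ergodic Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online Q-learning with a nonlinear function class. Yang et al. (2018) state that a two-timescale method with a target network converges almost surely, and they present its limit as a local minimizer of the mean squared Bellman error. We give a two-state example that satisfies their hypotheses but has no point of the kind their theorem asserts. We then prove convergence to local minimizers of the exact Bellman error for a new algorithm, under weaker hypotheses. The theorem covers general state spaces, arbitrary transition kernels, misspecified ReLU networks, and a single ergodic trajectory with no mixing condition. The algorithm needs no double samples and stores one past transition. Under almost every linear perturbation of the objective, however small, the iterates converge to a single point. Without a perturbation or a further assumption, no algorithm can guarantee this.

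## 1 Introduction

Q-learning estimates the optimal value function of a Markov decision process (MDP) from observed transitions. With neural networks it has been very successful in practice (Mnih et al., 2015). Its theory is much narrower, since temporal-difference (TD) updates with nonlinear approximation can diverge (Tsitsiklis & Van Roy, 1997).

Yang et al. (2018) address this gap through bilevel optimization. Their Theorem 4.2 asserts almost sure convergence of Q-learning with a slowly averaged target network. It assumes independent samples, a smooth parametrization, nondegenerate local minimizers and bounded iterates. Their stated goal is a local minimizer of the mean squared Bellman error (MSBE), although the theorem describes the limit by a different fixed-point condition.

We show that this condition can have no solution, so we return to the MSBE itself. The obstacle is that its gradient involves two independent successors of one state-action pair, whereas a trajectory in a continuous space may never repeat a state. We pair each transition with the preceding one from the same cell of a slowly refining partition. This pairing is injective, which lets us control its error by the ergodic theorem alone.

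We make three contributions.

First, we refute Theorem 4.2 of Yang et al. as stated (Proposition 3.1).

Second, we prove almost sure convergence to local minimizers of the MSBE (Theorem 4.3). Independence is relaxed to ergodicity and smoothness to piecewise smoothness. Nothing is assumed about Hessians or about the iterates. The theorem also gives conditions for convergence to a single point, and these cannot simply be removed for any algorithm (Proposition 4.4).

Third, our algorithm tests perturbed parameters before it moves the target network, and we determine what its gradient steps achieve without that test (Theorem 4.6).

**Related Work.** For linear Q-learning, target networks are analyzed by Zhang et al. (2021), Chen et al. (2022) and Lee (2026). Fellows et al. (2023) treat nonlinear policy evaluation under conditioning assumptions. The neural Q-learning results of Cai et al. (2019) and Xu & Gu (2020) concern wide networks and restrict the behavior policy. Zap Q-learning (Chen et al., 2020) uses a matrix gain and a nondegeneracy assumption. Nonlinear gradient TD (Maei et al., 2009) finds stationary points of a projected error for policy evaluation.

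Closest to our work is the residual gradient method of Baird (1995), who also suggested obtaining the second successor from stored visits to the same state. Lee & Yang (2026) develop residual minimization for control, with guarantees for tabular and linear classes. Minimax methods (Antos et al., 2008; Dai et al., 2018) recover the MSBE when an auxiliary class is rich enough. The kernel loss of Feng et al. (2019) is a different objective, and Zhu et al. (2020) rely on slowly varying dynamics. We know of no published convergence theorem for the exact MSBE that allows an arbitrary kernel, a misspecified nonlinear class and merely ergodic data. No uniform rate for the excess MSBE is possible in this generality (Duan et al., 2021, Theorem 5.1).

Several of our tools are borrowed. Products of neighboring responses estimate residual variance from independent data (Devroye et al., 2018). Testing a dense set of perturbations is standard in direct search (Solis & Wets, 1981; Audet & Dennis, 2006). Our nonsmooth analysis follows Benaïm et al. (2005) and Bolte & Pauwels (2021). Avoiding saddles because their stable sets are null follows Lee et al. (2016). Generic linear perturbation is also a classical device.

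## 2 Notation and Background

Consider an MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with finite $\mathcal A$, bounded reward $R$ and $\gamma\in(0,1)$. The $\sigma$-field of $\mathcal S$ is countably generated, as it is for any Borel subset of a Euclidean space. We write $x=(s,a)$ for a state-action pair and $z=(x,s')$ for a transition. For bounded measurable $f$, let $\bar f(x)=\int f(x,s')P(ds'\mid x)$.

Parameters lie in the ball $\mathcal X=\{\theta\in\mathbb R^d:\|\theta\|\le R_{\mathcal X}\}$, with Euclidean projection $\Pi$. Given a class $\{Q_\theta\}$ and a distribution $\rho$ on $\mathcal S\times\mathcal A$, the TD error and the MSBE are

$$\delta(\theta,z)=Q_\theta(x)-R(x)-\gamma\max_{a'}Q_\theta(s',a'),\qquad \ell(\theta)=\tfrac12\|Q_\theta-\mathcal T^*Q_\theta\|_\rho^2,$$

where $\mathcal T^*$ is the Bellman optimality operator.

A *double sample* $(\tilde z,z)$ consists of two transitions that share $x\sim\rho$ and have conditionally independent successors. It appears only in the analysis. We have

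$$\mathbb E[f(\tilde z)g(z)]=\int\bar f\,\bar g\,d\rho,\qquad \ell(\theta)=\tfrac12\,\mathbb E[\delta(\theta,\tilde z)\delta(\theta,z)].\tag{2.1}$$

For $v\in\mathbb R^d$, let $F_v(\theta)=\ell(\theta)+\langle v,\theta\rangle$. Thus $F_0$ is the MSBE, and a small $v$ serves to break ties. Local minimizers of $F_v$ are understood relative to $\mathcal X$.

## 3 Q-Learning by Transition Matching

We first explain why the earlier solution concept has to be replaced, and then describe our algorithms.

### 3.1 The Target-Network Condition May Have No Solution

Let $L(\theta,\omega)=\|Q_\theta-\mathcal T^*Q_\omega\|_\rho^2$. Yang et al. update $\theta_t$ by stochastic gradient steps on $L(\cdot,\omega_t)$, and set $\omega_{t+1}=\Pi[(1-\alpha_t)\omega_t+\alpha_t\theta_t]$. Their Assumption 4.1 has two parts:

- (i) $Q_\theta$ and $\nabla Q_\theta$ are bounded, and $\nabla Q_\theta$ is Lipschitz.
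- (ii) Every local minimizer of $L(\cdot,\omega)$ has a positive definite Hessian.

If $\{\theta_t\}$ is bounded, their Theorem 4.2 asserts convergence to a pair $(\theta^*,\omega^*)$ such that

$$\theta^*\text{ locally minimizes }L(\cdot,\omega^*),\quad\text{and}\quad\begin{cases}\theta^*=\omega^*&\text{if }\|\omega^*\|<R_{\mathcal X},\\ \theta^*=\lambda\omega^*\text{ with }\lambda\ge1&\text{if }\|\omega^*\|=R_{\mathcal X}.\end{cases}\tag{3.1}$$

**Proposition 3.1.** There is an MDP with two states and one action, with $\rho$ its stationary distribution, and a one-parameter class such that the following holds for every $R_{\mathcal X}\ge2$. Conditions (i) and (ii) are satisfied, the sequence $\{\theta_t\}$ is bounded for all bounded positive stepsizes, and no pair satisfies (3.1).

The proof is in §B.1. Since the solution set is empty, no change of algorithm can restore (3.1).

### 3.2 The Algorithms

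Fix measurable partitions $\mathcal C_1,\mathcal C_2,\ldots$ of $\mathcal S\times\mathcal A$, each refining the last, that together generate the $\sigma$-field and satisfy $|\mathcal C_k|\le k$. For example, $\mathcal C_k$ can be generated by the first $\lfloor\log_2k\rfloor$ sets of a countable generating family.

Let $n_k=2^k$. Epoch $k$ reads the next $2n_k$ transitions, which we relabel $z_0,z_1,\ldots$. They are paired as follows.

**Matching rule.** Divide the epoch into consecutive blocks of length $k^2$, the last possibly shorter. At the start of each block, empty the memory and draw a cell of $\mathcal C_k$ uniformly and independently.

- If $x_j$ lies in that cell and the memory is nonempty, let $\tilde z_j$ be the stored transition and set $W_j=|\mathcal C_k|$.
- Otherwise set $W_j=0$ and $\tilde z_j=z_j$.

Then, if $x_j$ lies in the cell, overwrite the memory with $z_j$.

---

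**Algorithm 1** Matched Q-learning with a tested target network.

1. **Input:** $\omega_1\in\mathcal X$, $\beta>0$, $r>0$, $v\in\mathbb R^d$, and a sequence $e_1,e_2,\ldots$ dense in the unit ball.
2. **For** $k=1,2,\ldots$, perform lines 3–5.
3. Set $\theta_{k,0}=\omega_k$. For $0\le j<n_k$, update
$$\theta_{k,j+1}=\Pi\Big[\theta_{k,j}-\frac\beta{n_k}g_j\Big],\qquad g_j=W_j\,\delta(\theta_{k,j},\tilde z_j)\,\nabla\delta(\theta_{k,j},z_j)+v.\tag{3.2}$$
4. Take as candidates $\omega_k$, $\theta_{k,n_k}$, and the probes $\Pi(\omega_k+re_i)$ for $i\le k$. For each candidate $c$, accumulate
$$\widehat F_k(c)=\langle v,c\rangle+\frac1{2n_k}\sum_{j=n_k}^{2n_k-1}W_j\,\delta(c,\tilde z_j)\,\delta(c,z_j).\tag{3.3}$$
5. Let $\omega_{k+1}$ be a candidate with the smallest score.

---

**Algorithm 2** Matched gradient descent without the test.

Epoch $k$ reads only $n_k$ transitions and performs line 3. It then sets $\omega_{k+1}=(1-2^{-k})\theta_{k,n_k}+2^{-k}\zeta_k$, where the $\zeta_k$ are independent and uniform on $\mathcal X$.

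---

Both algorithms store one past transition and use no Hessians. The $t$-th transition costs at most one gradient and $O(\log t)$ evaluations of $\delta$.

## 4 Main Results

We begin with the assumptions on the data and on the function class.

**Assumption 4.1.** The stream $z_t=(x_t,s_t')$, $t\ge0$, is independent of the algorithm's internal randomness, and the following conditions hold.

(i). Given $z_0,\ldots,z_{t-1}$ and $x_t$, the successor $s_t'$ has law $P(\cdot\mid x_t)$.

(ii). For each bounded measurable $h$, we have $n^{-1}\sum_{t<n}h(x_t)\to\int h\,d\rho$ almost surely.

This covers independent sampling from $\rho$. It also covers any stationary ergodic trajectory of a behavior policy, and any positive Harris recurrent trajectory from an arbitrary start.

**Assumption 4.2.** There is a constant $B$ for which the following conditions hold.

(i). The function $\delta$ is measurable in $z$. On $\mathcal X$ it is bounded by $B$ and $B$-Lipschitz in $\theta$.

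(ii). There are finitely many functions $\delta_i(\theta,z)$, measurable in $z$ and $C^1$ in $\theta$, with $\|\nabla\delta_i\|\le B$ on $\mathcal X$. The set $\mathcal I(\theta,z)=\{i:\delta_i(\theta,z)=\delta(\theta,z)\}$ is never empty. In (3.2), $\nabla\delta$ means $\nabla\delta_i$ for a measurably chosen $i\in\mathcal I(\theta,z)$.

Condition (i) of Yang et al. already implies this assumption, with one piece for each next action. ReLU networks with bounded inputs also satisfy it, with pieces indexed by actions and activation patterns. The class need not contain $Q^*$ or be closed under $\mathcal T^*$. Our proofs use no other property of $\delta$, so they apply equally to policy evaluation and soft Q-learning.

**Theorem 4.3.** Under Assumptions 4.1 and 4.2, Algorithm 1 has the following properties for every input.

(a). Almost surely, $F_v(\omega_k)$ converges, $\max_{j\le n_k}\|\theta_{k,j}-\omega_k\|\to0$, and every limit point $\omega^*$ of $\{\omega_k\}$ satisfies

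$$F_v(\omega^*)\le F_v(\theta)\qquad\text{for all }\theta\in\mathcal X\text{ with }\|\theta-\omega^*\|\le r.\tag{4.1}$$

(b). Suppose that distinct local minimizers of $F_v$ with equal values are more than $r$ apart. Then, almost surely, the online and target parameters converge to one common point satisfying (4.1).

(c). The hypothesis of (b) holds for Lebesgue-almost every $v$, whatever the value of $r$.

With $v=0$, part (a) gives convergence to the set of local minimizers of the exact MSBE. Part (b) also applies with $v=0$ if there are finitely many local minimizers and $r$ is small.

For neural networks, minimizers often form continua. In that case we draw $v$ uniformly from a ball of arbitrarily small radius $\varepsilon$. The iterates then converge to a single point $\omega^*$, and $\ell(\omega^*)\le\ell(\theta)+\varepsilon\|\theta-\omega^*\|$ throughout its $r$-neighborhood in $\mathcal X$. The next result shows that some qualification of this kind is unavoidable.

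**Proposition 4.4.** There is a family of MDPs, with independent samples from a common $\rho$ and a common bounded smooth one-parameter class, such that no algorithm converges almost surely to a single local minimizer of $\ell$ on every member of the family.

The guarantee (4.1) relies on the probes, and finding a useful probe can take a very long time in high dimension. We therefore also study the gradient steps alone. Define

$$D(\theta;w)=\langle v,w\rangle+\mathbb E\max_{i\in\mathcal I(\theta,z)}\delta(\theta,\tilde z)\langle\nabla\delta_i(\theta,z),w\rangle.\tag{4.2}$$

We call $\theta$ *stationary* if $D(\theta;\theta'-\theta)\ge0$ for all $\theta'\in\mathcal X$. With a single piece, this is the usual first-order condition for $F_v$ on $\mathcal X$.

**Assumption 4.5.** There is a single piece. On a neighborhood of $\mathcal X$, the functions $\delta,\nabla\delta,\nabla^2\delta$ are bounded and uniformly continuous in $\theta$, uniformly over $z$.

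This holds for policy evaluation and soft Q-learning with smooth networks and bounded inputs.

**Theorem 4.6.** Under Assumptions 4.1 and 4.2, Algorithm 2 has the following properties.

(a). Suppose that the set of values of $F_v$ at stationary points has empty interior. Then, almost surely, $F_v(\omega_k)$ converges and every limit point of the iterates is stationary.

(b). Suppose that Assumption 4.5 holds. Then, for Lebesgue-almost every $v$, the iterates converge almost surely to a single stationary point $\theta^*$. Almost surely, if $\theta^*$ is interior to $\mathcal X$, then $\nabla^2\ell(\theta^*)\succ0$, so $\theta^*$ is a strict local minimizer of $F_v$.

## 5 Conclusion

The fixed-point condition associated with a target network can be unsatisfiable for nonlinear classes. Local minimizers of the Bellman error always exist on $\mathcal X$, and they can be learned from one ergodic trajectory with one stored transition. Our results are asymptotic. They concern the Bellman error rather than the return of the greedy policy, and they do not address the actor-critic theorem of Yang et al.

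## A Proofs of the Main Results

Throughout this section, $F=F_v$ and $J_k[a,b)=\{j\in\mathbb Z:an_k\le j<bn_k\}$. We first show that matched pairs average like double samples.

### A.1 The Matching Lemma

**Lemma A.1.** Let $f,g$ be bounded and measurable. Under Assumption 4.1, almost surely, for all $0\le a<b\le2$,

$$\frac1{n_k}\sum_{j\in J_k[a,b)}W_jf(\tilde z_j)g(z_j)\longrightarrow(b-a)\,\mathbb E[f(\tilde z)g(z)].\tag{A.1}$$

For Algorithm 2 the same holds with $b\le1$.

*Proof.* Fix rational $a,b$ and put $J=J_k[a,b)$. We write $\simeq$ for equality up to a term that is almost surely $o(n_k)$. Two facts are used repeatedly.

First, a centered variable with variance $O(k^6n_k)$ is $\simeq0$. This follows from Chebyshev's inequality and the Borel–Cantelli lemma, since $\sum_kk^6/n_k<\infty$.

Second, epoch $k$ ends before time $4n_k$. Subtracting two partial sums in Assumption 4.1(ii) therefore gives, for bounded measurable $h$,

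$$\sum_{j\in J}h(x_j)\simeq(b-a)n_k\int h\,d\rho.\tag{A.2}$$

**Step 1. Averaging over cells.** Let $m(j)$ be the latest earlier index in the same block whose state-action pair lies in the cell of $x_j$, if there is one. The map $m$ depends only on the data and is injective. Let $J'$ be the set of $j\in J$ for which $m(j)$ exists and lies in $J$. Each block contributes at most one index per cell to $J\setminus J'$. Hence

$$|J\setminus m(J')|=|J\setminus J'|\le k(2n_k/k^2+1)=o(n_k).\tag{A.3}$$

Let $S_k$ be the sum in (A.1). Conditionally on the data, the blocks contribute independent terms of size $O(k^3)$. If $m(j)$ exists, then $W_j=|\mathcal C_k|$ and $\tilde z_j=z_{m(j)}$ with probability $1/|\mathcal C_k|$. In all other cases $W_j=0$. The first fact and (A.3) give

$$S_k\simeq\sum_{j\in J'}f(z_{m(j)})g(z_j).$$

The factor $\mathbf 1\{j\in J'\}f(z_{m(j)})$ is determined by $x_j$ and the earlier transitions. By Assumption 4.1(i), multiplying it by $g(z_j)-\bar g(x_j)$ produces bounded martingale differences. Thus

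$$S_k\simeq\sum_{j\in J'}f(z_{m(j)})\bar g(x_j).\tag{A.4}$$

**Step 2. Moving within cells.** Given $\varepsilon>0$, choose $h$ constant on the cells of some $\mathcal C_{k_0}$ with $\int|\bar g-h|\,d\rho<\varepsilon$. This is possible because the partitions generate the $\sigma$-field. For $k\ge k_0$ we have $h(x_j)=h(x_{m(j)})$. Injectivity of $m$ and (A.2) yield

$$\sum_{j\in J'}|\bar g(x_j)-\bar g(x_{m(j)})|\le2\sum_{j\in J}|\bar g-h|(x_j)\le4\varepsilon n_k+o(n_k).$$

Letting $\varepsilon\to0$ along a sequence, we may replace $\bar g(x_j)$ by $\bar g(x_{m(j)})$ in (A.4). Now apply (A.3), the martingale argument again, and (A.2), in that order:

$$S_k\simeq\sum_{j\in J}f(z_j)\bar g(x_j)\simeq\sum_{j\in J}\bar f(x_j)\bar g(x_j)\simeq(b-a)n_k\int\bar f\bar g\,d\rho.$$

This proves (A.1) for rational endpoints. Since $W_j\ge0$, the case $f=g=1$ bounds the contribution of short intervals, and the result extends to all endpoints. $\square$

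By monotonicity, the case $f=g=1$ also gives

$$\sup_{0\le\tau\le1}\Big|\frac1{n_k}\sum_{j\in J_k[0,\tau)}W_j-\tau\Big|\longrightarrow0.\tag{A.5}$$

We apply Lemma A.1 to only countably many pairs $(f,g)$, and work on the event of probability one where it holds for all of them.

### A.2 Proof of Theorem 4.3

*Proof.* We analyze the online parameter within an epoch, then the target across epochs, and finally convergence to a point.

**Step 1. Faster timescale.** Put $y_k(\tau)=\theta_{k,\lceil\tau n_k\rceil}$ for $\tau\in[0,1]$. We prove the following claim for arbitrary starting points $\omega_k\in\mathcal X$.

*Claim.* Every subsequence of $\{y_k\}$ has a further subsequence that converges uniformly to a Lipschitz path $y$ in $\mathcal X$ satisfying

$$F(y(\tau))=F(y(0))-\frac1\beta\int_0^\tau\|\dot y\|^2.\tag{A.6}$$

If $y$ is constant, its value is stationary.

*Compactness.* Write (3.2) as $\theta_{k,j+1}=\theta_{k,j}-(\beta/n_k)(g_j+\xi_j)$. The properties of projection give

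$$\|\xi_j\|\le\|g_j\|\le B^2W_j+\|v\|,\qquad\langle\xi_j,\theta'-\theta_{k,j+1}\rangle\le0\quad\text{for }\theta'\in\mathcal X.\tag{A.7}$$

Let $\Gamma_k(\tau)$ and $\Xi_k(\tau)$ be the sums of $g_j/n_k$ and $\xi_j/n_k$ over $J_k[0,\tau)$. By (A.5), the increments of $y_k,\Gamma_k,\Xi_k$ between $\tau$ and $\tau'$ are at most $C|\tau-\tau'|+o(1)$, uniformly. The Arzelà–Ascoli argument gives uniform subsequential limits $y,\Gamma,\Xi$. They are Lipschitz, and $\dot y=-\beta(\dot\Gamma+\dot\Xi)$ almost everywhere. Fix $\tau\in(0,1)$ at which all three are differentiable.

*The projection term.* By (A.7), for $\theta'\in\mathcal X$,

$$\langle\xi_j,\theta'-y(\tau)\rangle\le\|\xi_j\|\,\|\theta_{k,j+1}-y(\tau)\|.$$

Summing over $J_k[\tau,\tau+s)$, dividing by $n_k$ and passing to the limit gives $\langle\Xi(\tau+s)-\Xi(\tau),\theta'-y(\tau)\rangle\le Cs^2$. Therefore

$$\langle\dot\Xi(\tau),\theta'-y(\tau)\rangle\le0\quad\text{for all }\theta'\in\mathcal X.\tag{A.8}$$

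Taking $\theta'=y(\tau\pm s)$ and letting $s\downarrow0$ shows that $\langle\dot\Xi(\tau),\dot y(\tau)\rangle=0$.

*The gradient term.* We next show that

$$\langle\dot\Gamma(\tau),w\rangle\le D(y(\tau);w)\quad\text{for all }w\in\mathbb R^d.\tag{A.9}$$

By continuity in $w$, it suffices to take $w$ rational. Let $\mathcal U=\{\theta\in\mathcal X:\|\theta-q\|\le\eta\}$, where $q$ belongs to a fixed countable dense subset of $\mathcal X$, $\eta$ is rational, and $\|y(\tau)-q\|<\eta$. Define the bounded functions

$$\psi^\pm(z)=\max\{\pm\langle\nabla\delta_i(\theta,z),w\rangle:\theta\in\mathcal U,\ i\in\mathcal I(\theta,z)\}.$$

They are measurable. Indeed, by compactness they are the limits as $l\to\infty$ of $\max_i\sup_{\theta\in\mathcal U}[\pm\langle\nabla\delta_i,w\rangle-l|\delta_i-\delta|]$, and these suprema can be taken over a countable dense set.

For small $s$ and large $k$ in the subsequence, $\theta_{k,j}\in\mathcal U$ for all $j\in J_k[\tau,\tau+s)$. With subscripts $\pm$ denoting positive and negative parts, we then have

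$$\langle g_j-v,w\rangle\le W_j\big[\delta(q,\tilde z_j)_+\psi^+(z_j)+\delta(q,\tilde z_j)_-\psi^-(z_j)+B^2\eta\|w\|\big].$$

Apply Lemma A.1, divide by $s$, and let $s\downarrow0$:

$$\langle\dot\Gamma(\tau)-v,w\rangle\le\mathbb E\big[\delta(q,\tilde z)_+\psi^+(z)+\delta(q,\tilde z)_-\psi^-(z)\big]+B^2\eta\|w\|.$$

Now shrink $\mathcal U$ to $y(\tau)$. For fixed $z$, a piece that is inactive at $y(\tau)$ is inactive nearby. Hence $\psi^\pm(z)$ tends to the maximum of $\pm\langle\nabla\delta_i(y(\tau),z),w\rangle$ over $i\in\mathcal I(y(\tau),z)$. Dominated convergence gives (A.9).

*The chain rule.* For each $z$, the functions $\delta(y(\cdot),z)$ and $\delta_i(y(\cdot),z)$ are Lipschitz. Their derivatives therefore agree almost everywhere on the set where the functions agree. By Fubini's theorem, for almost every $\tau$ and almost every $z$,

$$\frac d{d\tau}\delta(y(\tau),z)=\langle\nabla\delta_i(y(\tau),z),\dot y(\tau)\rangle\quad\text{for all }i\in\mathcal I(y(\tau),z).$$

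Differentiate (2.1) by dominated convergence and use the symmetry of $(\tilde z,z)$. This gives

$$\frac d{d\tau}F(y)=D(y;\dot y)=-D(y;-\dot y).$$

Applying (A.9) with $w=\pm\dot y$, we obtain $\frac d{d\tau}F(y)=\langle\dot\Gamma,\dot y\rangle=-\|\dot y\|^2/\beta$ almost everywhere. This proves (A.6).

If $y$ is constant, then $\dot\Gamma=-\dot\Xi$. Now (A.8) and (A.9) give $D(y;\theta'-y)\ge0$ for all $\theta'\in\mathcal X$, which proves the claim.

**Step 2. Slower timescale.** By Lemma A.1 and (2.1), $\widehat F_k\to F$ on a countable dense subset of $\mathcal X$. The Lipschitz constant of $\widehat F_k$ is at most $\|v\|+B^2n_k^{-1}\sum_{j\in J_k[1,2)}W_j$, which is bounded in $k$. The convergence is therefore uniform on $\mathcal X$.

Suppose that $\omega_k\to\omega$ along a subsequence. For every fixed $i$, line 5 gives $F(\omega_{k+1})\le F(\Pi(\omega_k+re_i))+o(1)$. Since the $e_i$ are dense, along that subsequence

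$$\limsup F(\omega_{k+1})\le\min\{F(\theta):\theta\in\mathcal X,\ \|\theta-\omega\|\le r\}\le F(\omega).$$

The last inequality is strict unless $\omega$ belongs to the set $\mathcal M$ of points satisfying (4.1).

Each value in $F(\mathcal M)$ is the minimum of $F$ over the intersection of $\mathcal X$ with a closed ball of rational center and radius. Hence $F(\mathcal M)$ is countable. By Lemma C.1, $F(\omega_k)$ converges and all limit points lie in $\mathcal M$.

It follows that every limit path $y$ in Step 1 starts at a local minimizer. If $y$ were not constant, it would visit points different from $y(0)$ but arbitrarily close to it. By (A.6) these would have strictly smaller values, which is impossible. So every limit path is constant, and $\max_j\|\theta_{k,j}-\omega_k\|\to0$. This proves (a).

**Step 3. A single limit.** By (a), all limit points are local minimizers with the same value. Under the hypothesis of (b) they are pairwise more than $r$ apart, so by compactness there are finitely many.

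Each probe lies within $r$ of $\omega_k$, and by (a) so does $\theta_{k,n_k}$ for large $k$. Hence $\|\omega_{k+1}-\omega_k\|\le r$ eventually. The distance from $\omega_k$ to the finite limit set tends to zero, so its nearest limit point is eventually constant. This proves (b).

For a nonempty compact set $K\subset\mathcal X$, the function $v\mapsto\min_KF_v$ is finite and concave, and every minimizer is a supergradient of it. A finite concave function is differentiable almost everywhere. Thus the minimizer over $K$ is unique for almost every $v$.

Apply this to the countably many nonempty sets $K=\mathcal X\cap(\mathcal B_1\cup\mathcal B_2)$, where $\mathcal B_1,\mathcal B_2$ are closed balls with rational centers and radii. Two distinct local minimizers with equal values would both minimize $F_v$ over one such set. This proves (c). $\square$

### A.3 Proof of Theorem 4.6

*Proof.* **Step 1. Stationarity.** In Algorithm 2 we have $\omega_{k+1}-y_k(1)\to0$. Suppose that $\omega_k\to\omega$ along a subsequence. Pass to a further subsequence that attains $\limsup F(\omega_{k+1})$ and along which $y_k\to y$.

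By the claim in §A.2, this limit superior equals $F(y(1))\le F(\omega)$. Equality forces $y$ to be constant, and hence $\omega$ to be stationary. By Lemma C.1, $F(\omega_k)$ converges and all limit points of $\{\omega_k\}$ are stationary.

Since $F(\omega_k)$ converges, (A.6) makes every limit path constant. Thus

$$\max_j\|\theta_{k,j}-\omega_k\|\to0,\qquad\|\omega_{k+1}-\omega_k\|\to0.\tag{A.10}$$

This proves (a).

**Step 2. Generic perturbations.** Under Assumption 4.5, $\ell$ is $C^2$ near $\mathcal X$. Consider the map $\nabla\ell$, and the map $(\theta,\mu)\mapsto\nabla\ell(\theta)+\mu\theta$ on $\partial\mathcal X\times\mathbb R$. Both are $C^1$ maps between $d$-dimensional manifolds. By Sard's theorem, $-v$ is a regular value of both for almost every $v$. Fix such a $v$.

The preimages of $-v$ in $\mathcal X$ and in $\partial\mathcal X\times\mathbb R$ are compact and discrete, hence finite. They account for all stationary points. By (a) and (A.10), the iterates converge to one of these points. At an interior stationary point, $\nabla^2\ell$ is nonsingular.

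**Step 3. Excluding saddles.** Fix an interior stationary point $\theta^*$ at which $H=\nabla^2\ell(\theta^*)$ has a negative eigenvalue. It remains to show that convergence to $\theta^*$ has probability zero. Condition on the data and the cell choices, so that only $\{\zeta_k\}$ is random.

Consider two runs of epoch $k$ from different starting points, and let $\Delta_j$ be their difference. We claim that for each $\varepsilon>0$ there are a ball $\mathcal U\subset\operatorname{int}\mathcal X$ around $\theta^*$ and an integer $k_0$ such that

$$\|(1-2^{-k})\Delta_{n_k}-e^{-\beta H}\Delta_0\|\le\varepsilon\|\Delta_0\|\tag{A.11}$$

whenever $k\ge k_0$ and both runs stay in $\mathcal U$.

Otherwise (A.11) fails along a sequence of epochs $k\to\infty$, with balls shrinking to $\theta^*$. Projection is inactive in these runs, so

$$\Delta_{j+1}=\Big(I-\frac\beta{n_k}W_jA_j\Big)\Delta_j.$$

Here $A_j$ is the Jacobian of $\theta\mapsto\delta(\theta,\tilde z_j)\nabla\delta(\theta,z_j)$, averaged over the segment between the runs. By Assumption 4.5, uniformly in $j$,

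$$A_j=\nabla\delta(\theta^*,z_j)\nabla\delta(\theta^*,\tilde z_j)^\top+\delta(\theta^*,\tilde z_j)\nabla^2\delta(\theta^*,z_j)+o(1).$$

Lemma A.1, applied entrywise, gives $n_k^{-1}\sum_{j\in J_k[a,b)}W_jA_j\to(b-a)H$.

The paths $Y_k(\tau)=\Delta_{\lceil\tau n_k\rceil}/\|\Delta_0\|$ are bounded by $\exp(C\beta\sum_jW_j/n_k)=O(1)$. By (A.5), they have a continuous uniform limit $Y$ along a subsequence. Approximating $Y$ uniformly by step functions in the summed recursion gives

$$Y(\tau)=Y(0)-\beta\int_0^\tau HY.$$

Thus $Y(1)=e^{-\beta H}Y(0)$, which contradicts the failure of (A.11).

Let $P_-$ be the orthogonal projection onto the negative eigenspace of $H$, and let $P_+=I-P_-$. The matrix $e^{-\beta H}$ expands the range of $P_-$ by at least some $\kappa>1$, and does not expand the range of $P_+$. Take $\varepsilon=(\kappa-1)/4$.

Let two runs use the same $\zeta_k$, and let $\Delta,\Delta'$ be their differences at the starts of epochs $k$ and $k+1$. If $\|P_+\Delta\|\le\|P_-\Delta\|$, then (A.11) gives

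$$\|P_+\Delta'\|\le\frac{\kappa+1}2\|P_-\Delta\|\le\|P_-\Delta'\|.$$

By induction, two runs whose initial difference is a nonzero vector in the range of $P_-$ cannot both remain in $\mathcal U$ forever.

For $k>k_0$, fix $\zeta_k,\zeta_{k+1},\ldots$. Let $Z_k$ be the measurable set of starting points $\omega_k$ whose entire future stays in $\mathcal U$. It meets each line parallel to a fixed negative eigenvector in at most one point. By Fubini's theorem it is Lebesgue null.

Conditionally on everything except $\zeta_{k-1}$, the point $\omega_k$ has a density. Hence $\mathbb P(\omega_k\in Z_k)=0$. Convergence to $\theta^*$ requires $\omega_k\in Z_k$ for some $k>k_0$, so it has probability zero. There are finitely many such points $\theta^*$, and (b) follows. $\square$

## B Proofs of the Negative Results

### B.1 Proof of Proposition 3.1

*Proof.* Let two states $+$ and $-$ alternate deterministically, with reward $2/3$, discount $\gamma=1/2$ and uniform $\rho$. Write $p=4\tanh\theta$ and $q=4\tanh\omega$, and set

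$$Q_\theta(\pm)=p^2\pm p.$$

Condition (i) holds, with $|Q_\theta|\le20$. A direct calculation gives

$$L=\Big(p^2-\frac23-\frac{q^2}2\Big)^2+\Big(p+\frac q2\Big)^2,\qquad\partial_p^2L=12p^2-\frac23-2q^2,\qquad\partial_p^3L=24p.$$

The map $\theta\mapsto p$ is a diffeomorphism onto $(-4,4)$, so local minimality and nondegeneracy can be checked in $p$. At a degenerate local minimizer, both displayed derivatives would vanish. But $p=0$ makes the second derivative negative. Hence condition (ii) holds.

If $|\theta|\ge2$, then $|p|>3.85$. The sampled TD error then satisfies

$$Q_\theta(\pm)-\tfrac23-\tfrac12Q_\omega(\mp)\ge p^2-|p|-\tfrac23-10>0.$$

Moreover, $\partial_\theta Q_\theta(\pm)=(2p\pm1)p'(\theta)$ has the sign of $\theta$. So every sampled gradient is nonzero and has the sign of $\theta$ when $|\theta|\ge2$. The increments are bounded, and therefore $\{\theta_t\}$ is bounded. It also follows that $L(\cdot,\omega)$ has no critical point with $|\theta|\ge2$. This excludes the boundary case of (3.1).

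In the interior case we have $p=q$, and then $\partial_pL=2p^3+p/3$. This vanishes only at $p=q=0$, where $\partial_p^2L=-2/3$. That point is a strict local maximizer of $L(\cdot,0)$, so the interior case is impossible too. $\square$

In this example $2\ell=p^4/4+19p^2/12+4/9$. Its only local minimizer is $\theta=0$, and Algorithm 1 with $v=0$ converges to it.

### B.2 Proof of Proposition 4.4

*Proof.* Take one action, zero rewards and $\gamma=1/2$. The states are $[0,1]\times\{1,2\}$, on which $\rho$ is uniform, together with four absorbing states $\pm1,\pm2$. From $(u,i)$ the process moves to $\pm i$ with probabilities $(1\pm h_i(u))/2$. The family is indexed by measurable functions $h_1,h_2:[0,1]\to[-1,1]$.

Let $\mathcal X=[-\pi/4,\pi/4]$, and set

$$Q_\theta(u,i)=0,\qquad Q_\theta(\pm1)=\pm2\cos(\theta+\pi/4),\qquad Q_\theta(\pm2)=\pm2\sin(\theta+\pi/4).$$

With $b_i=\int_0^1h_i^2$, we obtain $8\ell(\theta)=b_1+b_2-(b_1-b_2)\sin2\theta$. If $b_1\ne b_2$, the only local minimizer is $\operatorname{sign}(b_1-b_2)\,\pi/4$.

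Suppose that a possibly randomized algorithm, with output $\hat\theta_t$ after $t$ transitions, converges almost surely to a local minimizer on every instance. Let $\chi_1,\chi_2,\ldots$ be the Rademacher functions on $[0,1]$. Put $d_l=4^{-l}/100$, $c_1=\sqrt{d_1}$, and $c_l=\sqrt{d_{l-1}+d_l}$ for $l\ge2$. Then $\sum_lc_l<1$.

We choose indices $\nu_1<\nu_2<\cdots$ inductively. Instance $m$, with law $\mathbb P_m$, has

$$h_1=\sum_{l\le m,\ l\text{ odd}}c_l\chi_{\nu_l},\qquad h_2=\sum_{l\le m,\ l\text{ even}}c_l\chi_{\nu_l}.$$

By orthonormality, $b_1-b_2=(-1)^{m+1}d_m$. We also choose times $t_1<t_2<\cdots$ so that the events $E_l=\{(-1)^{l+1}\hat\theta_{t_l}>1/2\}$ satisfy

$$\mathbb P_m(E_l)>1-2^{-l}\quad\text{for all }l\le m.\tag{B.1}$$

Start with $\nu_1=1$. Once $\nu_m$ is fixed, the assumed convergence on instance $m$ supplies a time $t_m$ for which (B.1) holds with $l=m$.

To choose $\nu_{m+1}$, add $c_{m+1}\chi_\nu$ to the appropriate $h_i$ and expand the product density of the first $t_m$ transitions. For each $l\le m$, the change in the probability of $E_l$ is a finite sum of integrals. Each integrates a bounded function not depending on $\nu$ against $\prod_{j\in S}\chi_\nu(u_j)$, for some nonempty index set $S$. For fixed $S$ these products are orthonormal as $\nu$ varies, so the integrals tend to zero by Bessel's inequality. A sufficiently large $\nu_{m+1}$ therefore preserves the finitely many strict inequalities in (B.1).

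The functions $h_1,h_2$ converge uniformly as $m\to\infty$. On the limiting instance we thus have $\mathbb P(E_l)\ge1-2^{-l}$ for every $l$. By the Borel–Cantelli lemma, almost surely all but finitely many $E_l$ occur. The outputs then exceed $1/2$ and fall below $-1/2$ infinitely often, which contradicts convergence. $\square$

## C A Descent Lemma

The following is a form of the classical convergence criteria of Zangwill and Nurminskii. We include its short proof.

**Lemma C.1.** Let $F$ be continuous on a compact set $\mathcal X\subset\mathbb R^d$, and let $\mathcal M\subset\mathcal X$ be such that $F(\mathcal M)$ has empty interior. Let $\omega_k\in\mathcal X$. Suppose that along every subsequence with $\omega_k\to\omega$,

$$\limsup F(\omega_{k+1})\le F(\omega),$$

with strict inequality if $\omega\notin\mathcal M$. Then $F(\omega_k)$ converges and every limit point of $\{\omega_k\}$ lies in $\mathcal M$.

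*Proof.* Suppose that $F(\omega_k)$ does not converge. Choose $c\notin F(\mathcal M)$ strictly between its limit inferior and its limit superior. Infinitely many $k$ satisfy $F(\omega_k)\le c<F(\omega_{k+1})$. Along a subsequence of these with $\omega_k\to\omega$,

$$F(\omega)\le c\le\limsup F(\omega_{k+1})\le F(\omega).$$

Equality holds throughout. Hence $\omega\in\mathcal M$ and $F(\omega)=c$, a contradiction.

So $F(\omega_k)$ converges. The hypothesis then holds with equality at every limit point, and every limit point lies in $\mathcal M$. $\square$
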